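# On the retrieval of the object intensity from the image intensity

Claude

*Autonomous unpublished manuscript*

It is shown that the intensity of one coherent image determines the intensity that would be recorded with the diaphragm removed. The assumptions are that the diaphragm is convex, with a smooth rim of positive curvature, and that the wave falling on it is real analytic and square integrable. The dimension is arbitrary and the diaphragm need not be known. For a square integrable object of finite extent in an aberration-free microscope, the image intensity thus determines the *object intensity*, although it need not determine the phase. If the aberration is a polynomial of positive even degree, objects of finite extent with the same image intensity are shown to differ by a rational Blaschke factor. For a circular diaphragm without aberration the same holds up to the twin, and a bounded field of view contains only finitely many solutions, up to a constant phase.

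## INTRODUCTION

A coherent microscope discards information twice: the diaphragm removes spatial frequencies, and the detector removes the phase. For an object of finite extent the first loss can in principle be undone by analytic continuation (Wolter [1], Harris [2]), but this requires the complex image. The second loss cannot in general be undone, since zeros of the image can be reflected in the real axis (Akutowicz [3], Walther [4]).

Hoenders [5] considered the two losses together. In $d$ dimensions, with signs chosen to make the image upright, his model is

$$G(y)=e^{i\phi(y)}g(y),\qquad g(y)=(2\pi)^{-d}\int e^{-ix\cdot y}\psi(x)\,dx, \tag{Ia}$$

$$h(x)=\int_\Omega e^{ix\cdot y}G(y)\,dy. \tag{Ib}$$

Here $\psi$ is the object, $g$ its spectrum, $\phi$ the real aberration function, $\Omega$ the opening of the diaphragm and $h$ the image. For a slit and $\phi=0$ he argued that $|h|$ fixes the phase of $h$, provided the object has finite extent and one knows which end of the slit is brighter. He conjectured a similar result in the presence of aberrations, and left the two-dimensional case aside.

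We ask a different question. With the diaphragm removed the image would be

$$\Psi(x)=\int_{\mathbb R^d}e^{ix\cdot y}G(y)\,dy, \tag{Ic}$$

which is $\psi$ itself if $\phi=0$. *Does $|h|$ determine $|\Psi|$?*

One cannot simply retrieve the phase and then continue analytically, because the uniqueness asserted in Ref. 5 has exceptions. If $f$ is smooth and compactly supported, the objects $(x\pm i)(f+f'')$ have the same image intensity behind the slit $(-1,1)$, and the same intensity at each end of the slit. But these two objects also have the same modulus, and we shall show that this is no accident.

Theorem 1 answers the question affirmatively for all real-analytic $G\in L^2$ and all smooth convex diaphragms of positive curvature. No genericity or asymmetry is assumed. Theorem 2 describes the remaining freedom in the phase for compactly supported objects in two cases: polynomial aberrations of positive even degree, and the circular diaphragm without aberration. Theorem 3 shows that this freedom really occurs. For the slit the last two theorems list all exceptions to Hoenders' assertion and, in even degree, to his conjecture.

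Earlier work in several dimensions relates uniqueness of the phase to irreducibility of $h$ (Barakat and Newsam [6]; see the survey [7]). Irreducibility fails for rotationally symmetric waves in a circular diaphragm (compare Huiser and van Toorn [8], Lawton [9]). Maretzke [10] obtains uniqueness from one Fresnel pattern, but with a reference wave and no diaphragm. None of these works treats the relation between $|h|$ and $|\Psi|$.

Closest in method is Bianchi [11], who took $G=1$ and proved that $|h|$ determines a smooth convex $\Omega$ of positive curvature up to translation and reflection. He used Kobayashi's [12] asymptotics for the zeros of $h$ on complex lines. From these authors and from Ref. 5 we take the idea that an asymmetry between opposite rim points forces the distant zeros to one side of the real axis. This idea gives nothing when opposite points are equally bright to all orders, and infinitely many zeros can then be reflected. That case is covered by the formula of the next section.

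## A RIM FORMULA FOR TRUNCATED WAVES

An *oval* is a bounded open convex set $\Omega\subset\mathbb R^d$ whose boundary, the *rim*, is $C^\infty$ with positive Gauss curvature. For $d=1$ it is an interval. A *wave* is a real-analytic function $G\not\equiv0$ on $\mathbb R^d$ which defines a tempered distribution. Equation (Ic) is then read in the sense of distributions.

"Transform" always refers to the kernel $e^{ix\cdot y}$, so that $D=i\nabla_y$ corresponds to multiplication by $x$. For analytic functions and formal series we write $f^*(z)=\overline{f(\bar z)}$.

For a unit vector $\theta$, let $y_\pm$ be the rim points with outer normals $\pm\theta$, and put

$$b_\pm=\theta\cdot y_\pm,\qquad w=b_+-b_-,\qquad w_0=\min_\theta w,\qquad \mu=(d+1)/2.$$

We begin with a form of the classical edge-wave expansion.

*Lemma 1:* Let $\Omega$ be an oval and let $G$ be smooth. There are formal power series $P,Q$ in $1/z$, linear in $G$ and with coefficients continuous in $\theta$, such that for every $N$

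$$h(z\theta)=e^{ib_+z}(iz)^{-\mu}\left[P^N+O(|z|^{-N})\right]+e^{ib_-z}(-iz)^{-\mu}\left[Q^N+O(|z|^{-N})\right]. \tag{1}$$

This holds uniformly in $\theta$ and in complex $z$ with $|z|\ge1$. The powers are principal values, and $P^N,Q^N$ are the partial sums of order $N$. Moreover $P=0$ if $y_+\notin\operatorname{supp}G$, and $Q=0$ if $y_-\notin\operatorname{supp}G$. If $G$ is a wave, then $P\ne0$ and $Q\neq0$ for a dense open set of directions.

*Proof:* We have $h(z\theta)=\int_{b_-}^{b_+}e^{izs}F(s)\,ds$, where $F(s)$ is the integral of $G$ over the section $\theta\cdot y=s$ of $\Omega$. For $d=1$, $F(s)=G(s\theta)$. The function $F$ is smooth in the open interval.

Put $\sigma=b_+-s$. By the Morse lemma there are transverse coordinates $\xi\in\mathbb R^{d-1}$ near $y_+$, depending locally smoothly on $\theta$, in which $\Omega$ is given by $|\xi|^2<\sigma$. If $J$ is the Jacobian, then

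$$F=\sigma^{\mu-1}\int_{|\xi|<1}(GJ)(\sigma,\sigma^{1/2}\xi)\,d\xi. \tag{2}$$

The integral is a smooth even function of $\sigma^{1/2}$, hence a smooth function of $\sigma\ge0$. Let $\sum e_k\sigma^k$ be its Taylor series.

Choose a smooth $\chi$ equal to one near zero and vanishing for $\sigma\ge w_0/2$. Subtract from $F$ a long partial sum of $\chi(\sigma)\sum e_k\sigma^{\mu-1+k}$, and the corresponding sum at $b_-$. The remainder, extended by zero, has any prescribed number of derivatives bounded uniformly in $\theta$. Integration by parts shows that its transform is absorbed by the errors in (1).

It remains to treat $I(z)=\int_0^\infty\chi\sigma^{\lambda-1}e^{-iz\sigma}d\sigma$ with $\lambda>0$. For every $M$,

$$zI'+\lambda I=-\int\chi'\sigma^\lambda e^{-iz\sigma}d\sigma=O(|z|^{-M})\,(1+e^{w\operatorname{Im}z}).$$

The derivative of $(iz)^\lambda I$ therefore obeys bounds of the same form. Also $(iz)^\lambda I\to\Gamma(\lambda)$ as $z\to-i\infty$. Integrating from $-i\infty$ to $-i|z|$, and then along the shorter circular arc to $z$, we find

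$$I(z)=\Gamma(\lambda)(iz)^{-\lambda}+O(|z|^{-M})\,(1+e^{w\operatorname{Im}z}).$$

The end $b_-$ is treated alike. This proves (1), with $P=\sum e_k\Gamma(\mu+k)(iz)^{-k}$, and the statement about supports.

Finally, let $\rho$ be a defining function of the rim, positive in $\Omega$. A wave cannot vanish to infinite order. Near any open piece of the rim we thus have $G=\rho^kG_k$ for some $k$, with $G_k$ smooth and not identically zero on that piece. By (2), $e_k$ is a positive multiple of $G_k(y_+)$. Hence $P\ne0$ on a dense set of directions, which is open by continuity. The same holds for $Q$. ∎

Let $G_0$ be a second smooth function, with corresponding $h_0,P_0,Q_0$. For real $z\to\pm\infty$, Eq. (1) gives

$$|z|^{d-1}h(z\theta)\overline{h_0(z\theta)}\sim\alpha+\beta+z^{-2}\left(\varepsilon e^{iwz}PQ_0^*+\bar\varepsilon e^{-iwz}QP_0^*\right), \tag{3}$$

where

$$\alpha=z^{-2}PP_0^*,\qquad \beta=z^{-2}QQ_0^*,\qquad \varepsilon=e^{-i\pi\mu\operatorname{sgn}z}.$$

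The series $\alpha,\beta$ are the same at both ends of the real axis. We denote their coefficients of $z^{-k}$ by $\alpha^{(k)},\beta^{(k)}$, and define

$$a(\tau,\theta)=\frac1{2\pi}\int_{-\infty}^{\infty}e^{-iz\tau}|z|^{d-1}h(z\theta)\overline{h_0(z\theta)}\,dz,$$

$$S(t)=\int_\Omega G(y+t)\overline{G_0(y)}\,dy. \tag{4}$$

Unlike $a$, the function $S$ involves values of $G$ outside the diaphragm.

*Lemma 2:* The derivatives of $a$ in $\tau$ have one-sided limits at $\tau=0$. For every multi-index $\gamma$ of length $n$,

$$\partial^\gamma S(0)=\frac{1}{2(2\pi)^{d-1}}\int_{|\theta|=1}\theta^\gamma\left[\partial_\tau^na(0^-,\theta)+(-i)^{n+1}\beta^{(n+1)}(\theta)\right]d\theta. \tag{5}$$

For $d=1$ the integral is the sum over $\theta=\pm1$.

*Proof:* Insert (3) into the definition of $a$. The oscillating terms, cut off smoothly near $z=0$, contribute functions that are smooth except at $\tau=\pm w$. The transform of $\chi(\tau)1_{\tau>0}\,\tau^{k-1}/(k-1)!$ equals $(i/z)^k$ up to a rapidly decreasing error. Hence, for $|\tau|<w_0/2$,

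$$a(\tau,\theta)=1_{\tau>0}\sum_{k=2}^N(-i)^k\left(\alpha^{(k)}+\beta^{(k)}\right)\frac{\tau^{k-1}}{(k-1)!}+r_N(\tau,\theta), \tag{6}$$

where $r_N(\cdot,\theta)$ is bounded in $C^{N-1}$ uniformly in $\theta$. In particular the one-sided limits exist.

Fourier inversion in polar coordinates gives

$$C(t):=\int_{\Omega\cap(\Omega-t)}G(y+t)\overline{G_0(y)}\,dy=\frac1{2(2\pi)^{d-1}}\int_{|\theta|=1}a(\theta\cdot t,\theta)\,d\theta. \tag{7}$$

Both sides of (5) are additive in $G_0$. By a partition of unity we may therefore suppose that $G_0$ is supported in a small ball, which either has its closure in $\Omega$ or is centered on the rim.

In the first case $C=S$ for small $t$, and $\alpha=\beta=0$. Differentiation of (7) then gives (5).

In the second case let $\nu$ be the outer normal at the center. Take the ball so small that all outer normals $\nu'$ within the doubled ball make an angle less than $\pi/4$ with $\nu$. Let $t\neq0$ be small and make an angle less than $\pi/4$ with $-\nu$. Then $\nu'\cdot t<0$ for all these normals, so a segment from $y\in\Omega\cap\operatorname{supp}G_0$ to $y+t$ cannot leave $\Omega$. Consequently $C(t)=S(t)$ for small $t$ in this open cone.

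Now let $t\to0$ within the cone. There are three kinds of directions.

1. If $y_+\in\operatorname{supp}G_0$, then $\theta\cdot t<0$ and $\beta=0$. The limit of $\partial_\tau^na(\theta\cdot t,\theta)$ is $\partial^n_\tau a(0^-,\theta)$.
2. If $y_-\in\operatorname{supp}G_0$, then $\theta\cdot t>0$ and $\alpha=0$. By (6) the limit is $\partial^n_\tau a(0^-,\theta)+(-i)^{n+1}\beta^{(n+1)}$.
3. Otherwise $\alpha=\beta=0$, and $a$ is smooth at $\tau=0$.

In each case $a(\theta\cdot t,\theta)$ is smooth in the cone, with derivatives bounded uniformly in $\theta$, and the limit is the bracket in (5). Differentiating (7) and using dominated convergence completes the proof. ∎

If $G_0=G$ is a wave, then $S$ is real analytic on $\mathbb R^d$, and its transform is $\bar h\Psi$. Thus *the intensity $|h|^2$ and the series $\beta$ together determine $\bar h\Psi$*, by a formula in which $\Omega$ does not appear.

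## RELATIONS BETWEEN WAVES WITH THE SAME IMAGE INTENSITY

We shall see that the intensity determines $\alpha$ and $\beta$ up to their order, in each direction separately. To connect different directions we use a version of the classical Kronecker–Hurwitz argument.

*Lemma 3:* Let $f_1,f_2$ be entire on $\mathbb C^d$, with $f_2(0)\ne0$. Suppose that $f_1(zx)/f_2(zx)$ is rational in $z$ for all $x$ in a subset of $\mathbb R^d$ that is not of measure zero. Then $f_1/f_2$ is rational.

*Proof:* For some $N$, the equation $q(z)f_1(zx)=p(z)f_2(zx)$ has a nonzero solution in polynomials of degree at most $N$ for a set of $x$ that is not of measure zero. Comparing powers of $z$ gives a linear system for $2N+2$ unknowns, whose entries are polynomials in $x$. Its minors of order $2N+2$ vanish on that set, hence identically.

There is therefore a nonzero solution $p(x,z),q(x,z)$ that is polynomial in all variables. Cancel common factors $z-1$ and put $z=1$. Then $q(x,1)f_1(x)=p(x,1)f_2(x)$, where the two polynomials are not both zero. Since $f_2\not\equiv0$, we have $q(x,1)\not\equiv0$. ∎

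*Theorem 1:* Let $G_1,G_2$ be waves and $\Omega_1,\Omega_2$ ovals in $\mathbb R^d$, and suppose that $|h_1|=|h_2|$ on $\mathbb R^d$. Then at least one of the following holds.

(a) There are $v\in\mathbb R^d$ and a polynomial $p$, with $p$ and $p^*$ coprime, such that $\Omega_1=\Omega_2+v$ and

$$p^*h_1=e^{iv\cdot x}p\,h_2,\qquad p^*\Psi_1=e^{iv\cdot x}p\,\Psi_2,\qquad \bar h_1\Psi_1=\bar h_2\Psi_2. \tag{8}$$

(b) $\bar h_1\Psi_1=h_2\bar\Psi_2$.

In particular, if $G_1,G_2\in L^2$, then $|\Psi_1|=|\Psi_2|$ almost everywhere.

*Proof:* The last assertion follows from either alternative, because $|h_1|=|h_2|\neq0$ almost everywhere. Multiplying both waves by $e^{ix_0\cdot y}$ translates $h_j$ and $\Psi_j$, so we may assume that $h_j(0)\ne0$. Let $\alpha_j,\beta_j$ be the series in (3) for $G=G_0=G_j$.

*Step 1: Two cases.* Consider the dense open set of directions in which $P_1,Q_1,P_2,Q_2$ are nonzero. An expansion of the form (3) is unique, since a trigonometric sum that tends to zero vanishes identically. Hence

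$$w_1=w_2,\qquad \alpha_1+\beta_1=\alpha_2+\beta_2,\qquad P_1Q_1^*=P_2Q_2^*.$$

Multiplying the last equation by its conjugate gives $\alpha_1\beta_1=\alpha_2\beta_2$. Formal series form an integral domain, so $\{\alpha_1,\beta_1\}=\{\alpha_2,\beta_2\}$. By continuity of the coefficients, either

$$\beta_1=\alpha_2\quad\text{for all }\theta, \tag{9}$$

or, on a nonempty open subset of the directions considered,

$$\alpha_1=\alpha_2\ne\beta_1=\beta_2. \tag{10}$$

*Step 2: Equation (9) implies (b).* The twin wave $\overline{G_2(-y)}$ in the oval $-\Omega_2$ has image $h_2^*$, and its untruncated transform is $\bar\Psi_2$. By (1), its series $P,Q$ are $Q_2^*,P_2^*$. Its series $\beta$ is therefore $\alpha_2=\beta_1$.

By Lemma 2, the functions $S$ belonging to $G_1$ and to this twin have the same Taylor series at zero. Both are analytic, so for all real $t$

$$\int_{\Omega_1}G_1(y+t)\overline{G_1(y)}\,dy=\int_{\Omega_2}\overline{G_2(y-t)}\,G_2(y)\,dy. \tag{11}$$

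Transforming (11) gives (b). In the remaining steps we assume (10) and put $B=h_1/h_2$.

*Step 3: The zeros on a line.* Fix a direction satisfying (10). The formal Laurent series $\alpha_j/\beta_j-1$ does not depend on $j$. It has a leading term $cz^{-r}$, with $c\neq0$ real and $r$ an integer.

Let $z=\xi+i\eta$ be a large zero of $h_j(z\theta)$. Equating the moduli of the two terms in (1) gives

$$w\eta=\log|P_j^N(z)/Q_j^N(z)|+O(|z|^{-M}),$$

where $M$ is as large as we please if $N$ is large. Thus $\eta=O(\log|z|)$. The logarithmic derivative of $P_j^N/Q_j^N$ is $O(1/|z|)$, and therefore

$$(w+o(1))\,\eta=\tfrac12\log|P_j^N(\xi)/Q_j^N(\xi)|^2+O(|\xi|^{-M}).$$

For large $N$ we have $|P_j^N(\xi)/Q_j^N(\xi)|^2-1=c\xi^{-r}(1+o(1))$. Taking $M>\max(r,0)$, we find that $\eta$ is nonzero and has the sign of $c\xi^{-r}$, for both $j=1$ and $j=2$.

So if $z$ is a large zero of either image, $\bar z$ is a zero of neither. Since $h_1h_1^*=h_2h_2^*$, the two images vanish to the same order at $z$. Hence $B(z\theta)$ has only finitely many zeros and poles. By Hadamard's factorization theorem,

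$$B(z\theta)=e^{c_\theta z}R_\theta(z),\qquad R_\theta\text{ rational}. \tag{12}$$

*Step 4: From lines to the whole space.* Let $E=x\cdot\nabla_x$. By (12) and Lemma 3, the function

$$EB/B=(h_2Eh_1-h_1Eh_2)/(h_1h_2)$$

is rational.

Let $Z$ be an irreducible component of the divisor of $B$. Near a generic point $x_1\in Z$, write $B$ as $\zeta^m$ times a unit, where $\zeta$ is a local defining function of $Z$ and $m\ne0$. Then $EB/B-mE\zeta/\zeta$ is holomorphic. If $E\zeta$ vanished on $Z$ near $x_1$, the point $zx_1$ would remain in $Z$ for $z$ near one. Then $(h_1h_2)(zx_1)$ would vanish identically, contrary to $h_j(0)\neq0$.

Thus $Z$ is a component of the polar set of the rational function $EB/B$. There are finitely many such components, and they are algebraic. It follows that $B=e^fR$, with $R$ rational and $f$ entire. By (12), the homogeneous parts of $f$ of degree at least two vanish on an open real cone. Hence $f$ is affine.

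*Step 5: Conclusion.* Write $B=e^\ell p/q$, with $\ell$ linear and $p,q$ coprime. Since $|B|=1$ on $\mathbb R^d$, the function $e^{2\operatorname{Re}\ell}$ is rational there. So $\ell=iv\cdot x$ with $v$ real, and $pp^*=qq^*$. Hence $q$ is a unimodular multiple of $p^*$, and after rescaling $p$ we have $B=e^{iv\cdot x}p/p^*$. This is the first equation of (8).

In terms of $u_j=G_j1_{\Omega_j}$ it reads

$$p^*(D)u_1=p(D)u_2(\cdot-v).$$

A nonzero differential operator with constant coefficients preserves the convex hull of the support of a compactly supported distribution [13]. Therefore $\Omega_1=\Omega_2+v$. The equation $p^*(D)G_1=p(D)G_2(\cdot-v)$ then holds in $\Omega_1$, and by analyticity everywhere. Its transform is the second equation of (8).

Finally, $k=h_2/p^*$ is entire because $p$ and $p^*$ are coprime. We have $h_1=e^{iv\cdot x}pk$, and so

$$\bar h_1\Psi_1=e^{-iv\cdot x}\bar k\,p^*\Psi_1=\bar k\,p\,\Psi_2=\bar h_2\Psi_2.$$

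This proves (a). ∎

## APPLICATION TO THE MICROSCOPE

*Corollary:* Suppose that $e^{\epsilon|x|}\psi_j\in L^2$ for some $\epsilon>0$, $j=1,2$. Let the two objects be imaged through ovals, with aberrations that are real analytic on $\mathbb R^d$. The ovals and the aberrations may differ. If $|h_1|=|h_2|$, then $|\Psi_1|=|\Psi_2|$ almost everywhere. In the absence of aberrations,

$$|\psi_1|=|\psi_2|\quad\text{almost everywhere}. \tag{13}$$

Equation (13) also holds if both objects are imaged without aberration through the same product of two ovals, for example a rectangle.

*Proof:* Each $G_j$ is real analytic and square integrable, and $h_j=0$ only if $\psi_j=0$. Theorem 1 gives the first assertions.

For a product, write $x=(x',x'')$ and $h_j=T'T''\psi_j$, where $T',T''$ are the imaging operators in the two groups of variables. For each fixed $x''$, the case just proved gives $|T''\psi_1|=|T''\psi_2|$ for almost all $x'$. By Fubini's theorem and continuity in $x''$, for almost every $x'$ this holds for all $x''$. A second application of the same case gives (13). ∎

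We turn to the phase. A *finite object* is a nonzero compactly supported distribution. Its spectrum is entire and of exponential type, so the complex image $h$ determines it. For a polynomial $\phi$, multiplication of $\Psi$ by $x$ corresponds to the action on $\psi$ of the commuting differential operators

$$X=x-(\nabla\phi)(-i\nabla_x).$$

*Theorem 2:* Let two finite objects be imaged with the same $\Omega$ and $\phi$, and suppose that $|h_1|=|h_2|$.

(i) If $\Omega$ is an oval and $\phi$ is a real polynomial of even degree $n\ge2$, there is a polynomial $p$, with $p$ and $p^*$ coprime, such that

$$p^*h_1=p\,h_2,\qquad p^*(X)\psi_1=p(X)\psi_2. \tag{14}$$

(ii) If $\Omega$ is the unit ball and $\phi=0$, the same holds after replacing $\psi_2$ by $\bar\psi_2$ if necessary. Moreover, up to constant phase factors, only finitely many objects supported in a given ball have a given image intensity.

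*Proof of (i):* It suffices to exclude alternative (b) of Theorem 1, since in (a) we must have $v=0$. If (b) holds, so does (11), and both sides of (11) are entire in $t$.

Let $\phi_n$ be the leading homogeneous part of $\phi$. As $n$ is even, $\phi(y\pm t)=\phi_n(t)+O(1+|t|^{n-1})$ for $y\in\Omega$ and complex $t$. Equation (11) therefore takes the form

$$e^{i\phi_n(t)}L_1(t)=e^{-i\phi_n(t)}L_2(t),$$

where $L_1,L_2$ are entire of order at most $n-1$ and $L_j(0)=\int_\Omega|G_j|^2>0$. Restrict this to a complex line through the origin on which $\phi_n\not\equiv0$. The function $e^{2i\phi_n}$, of order $n$, is then a quotient of entire functions of order at most $n-1$, which is impossible.

*Proof of (ii):* After a translation we may assume that $h_j(0)\ne0$. Let the objects be supported in $|t|\le R$. We have $h=K*\psi$, where

$$K(x)=\kappa(|x|),\qquad\kappa(r)=(2\pi r)^{-d/2}J_{d/2}(r),\qquad\kappa''+\frac{d+1}r\kappa'+\kappa=0.$$

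The function $\kappa$ is even and entire, is real on the real axis, and has infinitely many positive zeros, all simple.

Fix $\theta$. For $|t|<2R$ and $|z|>10R$ we have $K(z\theta-t)=\kappa(z+s)$, where

$$s=z\left[\left(1-2\theta\cdot t/z+|t|^2/z^2\right)^{1/2}-1\right].$$

This function is holomorphic in $z$, also at infinity, and smooth in $t$, and $|s/z|<1$. Let $c_0(\epsilon,s)$ and $c_1(\epsilon,s)$ solve

$$\partial_s^2c+\frac{(d+1)\epsilon}{1+\epsilon s}\,\partial_sc+c=0,$$

with initial data $(1,0)$ and $(0,1)$ at $s=0$. They are holomorphic for $|\epsilon s|<1$, and

$$\kappa(z+s)=c_0(1/z,s)\,\kappa(z)+c_1(1/z,s)\,\kappa'(z).$$

Applying the distribution $\psi_j$ in the variable $t$, we obtain

$$h_j(z\theta)=U_j(z)\kappa(z)+V_j(z)\kappa'(z), \tag{15}$$

with $U_j,V_j$ holomorphic for $|z|>10R$, *including infinity*.

Suppose that a homogeneous polynomial in $\kappa,\kappa'$, with coefficients meromorphic at infinity, vanishes identically. The coefficient of the pure power of $\kappa'$ vanishes at all large zeros of $\kappa$, and hence identically. Dividing by $\kappa$ and repeating, we see that all coefficients vanish. The identity $h_1h_1^*=h_2h_2^*$ therefore gives

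$$(U_1\xi+V_1\eta)(U_1^*\xi+V_1^*\eta)=(U_2\xi+V_2\eta)(U_2^*\xi+V_2^*\eta)$$

for independent variables $\xi,\eta$. Putting $(\xi,\eta)=(V_1,-U_1)$, we find that $U_2V_1=V_2U_1$ or $U_2^*V_1=V_2^*U_1$.

Hence on every real line through the origin, $h_1/h_2$ or $h_1/h_2^*$ is meromorphic at infinity, and so rational. By Lemma 3, one of these quotients is rational on $\mathbb C^d$. Since $h_2^*$ is the image of $\bar\psi_2$, Step 5 of the proof of Theorem 1 now gives (14).

To prove finiteness, suppose that $\psi_1,\psi_2,\dots$ are pairwise nonproportional objects in $|t|\le R$ with the same image intensity. Passing to a subsequence, and conjugating its members if necessary, we may assume that all the quotients $B_k=h_k/h$ are rational, where $h$ is the image of one fixed object of the original sequence. They are holomorphic and nonzero at the origin. For each pair of indices they remain nonproportional on almost every line. We can therefore choose $\theta$ so that the functions $B_k(z\theta)$ are pairwise nonproportional.

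Let $U,V$ be the coefficients of $h$ in (15). By the independence just proved, $U_k=B_kU$ and $V_k=B_kV$. A pole of $B_k(z\theta)$ in $|z|\ge11R$ is thus a common zero of $U$ and $V$, and there are only finitely many of these. Every pole, including those in $|z|<11R$, is also a zero of $h(z\theta)$ of at least the same multiplicity. So only finitely many configurations of poles are possible. Since $B_kB_k^*=1$, the poles determine the zeros, and hence $B_k(z\theta)$ up to a constant. This is a contradiction. ∎

It remains to see which factors occur. Applying an operator and its adjoint to one function is a familiar source of ambiguities; see Rosenblatt [14] and Novikov and Xu [15]. Here the operator must also commute with the truncation.

*Theorem 3:* Let $\Omega$ be the unit ball.

(i) Let $\phi$ be a real polynomial, $p$ a polynomial of degree $m$, and $f$ a finite object. Then the objects

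$$\psi_1=p(X)(1+\Delta)^mf,\qquad\psi_2=p^*(X)(1+\Delta)^mf \tag{16}$$

satisfy (14), so that $|h_1|=|h_2|$. If $d=1$, every pair of finite objects satisfying (14) with $p,p^*$ coprime has this form.

(ii) Let $\phi=0$. For every $N$ there are $2^N$ pairwise nonproportional finite objects with the same image intensity. There is also a continuum of pairwise nonproportional complex measures with the same image intensity, whose total variation outside $|x|\le r$ decays at any prescribed rate.

*Proof of (i):* Let $\hat f$ be the spectrum of $f$. The function $W=e^{i\phi}(1-|y|^2)^m\hat f$ vanishes to order $m$ on the rim. Hence $p(D)(W1_\Omega)=G_11_\Omega$ and $p^*(D)(W1_\Omega)=G_21_\Omega$, which gives (14).

Conversely, let $d=1$, and choose polynomials $r,s$ with $rp+sp^*=1$. Then $k=rh_1+sh_2$ satisfies $pk=h_1$ and $p^*k=h_2$. It is the transform of $u=r(D)u_1+s(D)u_2$. This distribution vanishes outside $[-1,1]$. Inside, it equals $e^{i\phi}g_0$, where $g_0$ is the spectrum of $r(X)\psi_1+s(X)\psi_2$.

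Since $pk\in L^2$, $u$ belongs to the Sobolev space $H^m$. Thus $g_0$ vanishes to order $m$ at $\pm1$. By the Paley–Wiener–Schwartz theorem, $g_0/(1-y^2)^m$ is the spectrum of a finite object $f$. The equations $p(D)(e^{i\phi}g_0)=G_1$ and $p^*(D)(e^{i\phi}g_0)=G_2$ hold in $(-1,1)$, hence everywhere. This is (16).

*Proof of (ii):* Let $\lambda_k$ be the positive zeros of $\kappa$, and let $\omega_k$ be the uniform probability measure on $|x|=\lambda_k$. Let $j(|y|)$ be the mean of $e^{i\theta\cdot y}$ over the unit sphere. As $j'(r)$ is a constant multiple of $r\kappa(r)$, we have $j'(\lambda_k)=0$. Bessel's equation then gives $j(\lambda_k)\ne0$.

The measure $f_k=\lambda_k^{-2}\left[\omega_k/j(\lambda_k)-\delta_0\right]$ has the spectrum

$$W_k=(2\pi)^{-d}\lambda_k^{-2}\left[j(\lambda_k|y|)/j(\lambda_k)-1\right].$$

This function vanishes on the rim together with its gradient, and $(-\Delta-\lambda_k^2)W_k=(2\pi)^{-d}$. The image of $f_k$ is therefore $K/(|x|^2-\lambda_k^2)$.

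Choose $\eta_k>0$ with $\sum\eta_k\le1$, and signs $s_k=\pm1$. By partial fractions,

$$K\prod_{k\le N}\left(1+\frac{is_k\eta_k}{|x|^2-\lambda_k^2}\right) \tag{17}$$

is the image of $\delta_0+\sum_{k\le N}c_{k,N}f_k$, where

$$c_{k,N}=is_k\eta_k\prod_{l\le N,\ l\ne k}\left(1+\frac{is_l\eta_l}{\lambda_k^2-\lambda_l^2}\right).$$

The numbers $\lambda_k^2$ are uniformly separated, so $|c_{k,N}|\le C\eta_k$ with $C$ depending only on $d$. If the $\eta_k$ decrease fast enough, these measures converge in total variation as $N\to\infty$, and the limits have the prescribed decay.

For finite or infinite $N$, the modulus of (17) on $\mathbb R^d$ is independent of the signs. Different signs give different complex zeros $x\cdot x=\lambda_k^2-is_k\eta_k$, and hence nonproportional objects. ∎

Take $d=1$, $p=x-i$ and a smooth $f$ supported in $(-1,1)$ in (16). Both waves then have modulus $2|\hat f(\pm1)|$ at $y=\pm1$, and these two numbers may be chosen unequal. So the information about the rim used in Ref. 5 does not ensure uniqueness, either without aberration or with any polynomial aberration. The argument given there relies on an exponentially growing term in its Eq. (33), and for these objects the coefficient of that term is zero.

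## DISCUSSION

Under the assumptions of the Corollary, one aberration-free image determines the intensity of the object, and in particular its support, on all scales. Some assumption such as analyticity is unavoidable, since a merely smooth $G$ can be altered at will outside the diaphragm.

Analytic continuation alone does not explain the result. It fails for a Gaussian aperture, even though such an aperture transmits every frequency. To see this, let $h(x)=\int e^{-(x-t)^2/2}\psi(t)\,dt$, and put

$$\psi_\pm=e^{t^2/2}(f'\pm if),\qquad f=e^{it}\chi(t),$$

with $\chi\neq0$ real, smooth and compactly supported. The images

$$h_\pm=(\pm i-x)\,e^{-x^2/2}\int e^{xt}f(t)\,dt$$

have equal moduli, whereas $|\psi_+|^2-|\psi_-|^2=4e^{t^2}\chi^2$. In our setting it is the waves diffracted at the sharp rim that supply the missing information, through Eq. (5).

The theorems concern exact data. The proof uses the asymptotic expansion of $|h|^2$ to all orders, followed by analytic continuation, and no stability under noise is claimed.

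We have not decided whether (13) holds for general polygonal or annular diaphragms. Theorem 1 covers aberrations of odd degree and aberration-free ovals of any shape, but Theorem 2 does not. Finiteness of the number of solutions has been proved only for the circular diaphragm, or the slit, without aberration.

---

[1] H. Wolter, in *Progress in Optics*, Vol. 1, edited by E. Wolf (North-Holland, Amsterdam, 1961).

[2] J. L. Harris, J. Opt. Soc. Am. **54**, 931 (1964).

[3] E. J. Akutowicz, Trans. Am. Math. Soc. **83**, 179 (1956).

[4] A. Walther, Opt. Acta **10**, 41 (1963).

[5] B. J. Hoenders, "On the solution of the phase retrieval problem," J. Math. Phys. **16**, 1719 (1975).

[6] R. Barakat and G. Newsam, J. Math. Phys. **25**, 3190 (1984).

[7] P. Grohs, S. Koppensteiner, and M. Rathmair, SIAM Rev. **62**, 301 (2020).

[8] A. M. J. Huiser and P. van Toorn, Opt. Lett. **5**, 499 (1980).

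[9] W. Lawton, J. Opt. Soc. Am. **71**, 1519 (1981).

[10] S. Maretzke, Inverse Problems **31**, 065003 (2015); arXiv:1409.4794.

[11] G. Bianchi, Proc. London Math. Soc. **113**, 1 (2016); arXiv:1312.7816. For general convex bodies in $\mathbb R^3$, again with $G=1$, see Y. Liu, X. Lu, Q. Sun, and K. Yang, arXiv:2612.06120.

[12] T. Kobayashi, J. Fac. Sci. Univ. Tokyo Sect. IA Math. **36**, 389 (1989).

[13] This is a special case of the theorem of supports: for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports of the factors. See L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, Berlin, 1983), Theorem 4.3.3.

[14] J. Rosenblatt, Commun. Math. Phys. **95**, 317 (1984).

[15] R. Novikov and T. Xu, arXiv:2604.25662.
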